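# Output-Sensitive Computation of Sample-Based Abductive Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based explanations justify a prediction using only a table of a model's observed behavior. For $n$ rows and $m$ categorical features, one subset-minimal abductive explanation can be found in $\mathcal O(mn)$ time, which is the cost of reading the table. This paper shows that, given random access to the table, short explanations cost much less. A randomized algorithm that never errs runs in expected time $\mathcal O(k(m+n))$, where $k$ is the expected size of its output. For any fixed $\varepsilon>0$, this size is within a factor $(1+\varepsilon)(1+\ln n)$ of the smallest possible. A deterministic algorithm runs in time $\mathcal O(mn^{1-1/k}+k^2n)$, where $k$ is the size of its output. For $2\le k\le\min\{m/2,n\}$, unconditional lower bounds match the first running time and, when $k$ is fixed, also the second.

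## 1 Introduction

Logic-based explainable AI provides explanations with formal guarantees, but it usually needs a logical encoding of the machine learning (ML) model. Sample-based explanations avoid this requirement [Cooper and Amgoud, 2023]. A sample-based abductive explanation (sbAXp) is a subset-minimal set of features whose values determine the given prediction throughout a sample.

For $n$ points and $m$ features, Cooper and Amgoud compute one sbAXp in $\mathcal O(m^2n)$ time. Marques-Silva *et al.* [2025] lower this to $\mathcal O(mn)$. They regard their bound as optimal, since their algorithm starts from an $n\times m$ matrix that takes this long to build. However, the matrix need not be built. Let $\tau$ be the size of a smallest sbAXp. Randomized set cover algorithms [Khanna *et al.*, 2025], followed by the removal of redundant features, yield an sbAXp in time $\tau(m+n)\cdot\mathrm{polylog}(mn)$. This leaves open the exact randomized complexity, and whether a deterministic algorithm can beat $mn$.

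This paper addresses both questions, assuming constant-time access to each entry of the sample. Below, $k$ is the size of the returned sbAXp. Since $k\le\min\{m,n\}$, we always have $k(m+n)\le 2mn$.

1. For fixed $\varepsilon>0$, an always-correct randomized algorithm finds an sbAXp in expected time $\mathcal O(\tau m+\mathbb E[k]\,n)$, with $\mathbb E[k]\le(1+\varepsilon)(1+\ln n)\tau$. Its first phase attains this expected ratio for set cover in expected time $\mathcal O(\tau(m+n))$, with no logarithmic overhead (Proposition 1).
2. A deterministic algorithm finds an sbAXp in time $\mathcal O(\min\{mn,\ mn^{1-1/k}+k^2n\})$ (Proposition 2).
3. Suppose that there is a unique sbAXp, of size at most $k$, where $2\le k\le\min\{m/2,n\}$. In the worst case, randomized algorithms must still read $\Omega(k(m+n))$ entries, and deterministic ones $\Omega(mn^{1-1/k}+kn)$ (Propositions 3 and 4).
4. No always-correct algorithm finds an sbAXp in expected time $\mathcal O(\tau(m+n))$. Hence $k$ cannot be replaced by $\tau$ in the first result (Proposition 5).

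For example, if $m=n$ and every sbAXp has at most two features, then the complexity is $\Theta(n)$ with randomization and $\Theta(n^{3/2})$ without it. The lower bounds use features with $n+1$ values, or boolean features if points may be repeated.

Section 2 fixes notation, and Section 3 relates explanations to covers of an implicit matrix. Section 4 presents the algorithms and then the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

**Classification problems.** The features are $\mathcal F=\{1,\dots,m\}$. Each has a finite domain, and $\mathbb F$ is the product of the domains. A classifier is a function $\kappa$ on $\mathbb F$. The instance to be explained is $(\mathbf v,c)$, with $c=\kappa(\mathbf v)$.

**Samples.** A sample $\mathbb S\subseteq\mathbb F$ is stored as a table, together with the prediction for each point. Only points with a prediction other than $c$ matter. These can be listed in $\mathcal O(|\mathbb S|)$ time, and we denote them by $\mathbf u_1,\dots,\mathbf u_n$. We assume $n\ge1$, since otherwise the empty set is the explanation. Our upper bounds remain valid, including the listing step, if $n$ is replaced by $|\mathbb S|$.

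**Model of computation.** We use a unit-cost random-access machine. Reading a table entry, an arithmetic operation, and drawing a uniform integer from a range each take constant time. The table is not preprocessed.

**Running example.** We take $\mathbf v=(0,0,0,0)$, and four points with a different prediction: $\mathbf u_1=(1,1,0,0)$, $\mathbf u_2=(1,0,1,0)$, $\mathbf u_3=(0,1,0,1)$ and $\mathbf u_4=(0,0,1,0)$.

## 3 Sample-Based Explanations

**Definitions.** A set $\mathcal X\subseteq\mathcal F$ is a *weak* sample-based abductive explanation if every point of $\mathbb S$ that agrees with $\mathbf v$ on $\mathcal X$ has prediction $c$. An sbAXp is a subset-minimal such set.

Following Marques-Silva *et al.* [2025], let $W[j,i]=1$ if $\mathbf u_j$ and $\mathbf v$ differ on feature $i$, and $W[j,i]=0$ otherwise. A set $\mathcal X$ *hits* row $j$ if $W[j,i]=1$ for some $i\in\mathcal X$. It is a *cover* if it hits every row. The weak explanations are exactly the covers, and the sbAXps are the minimal covers.

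No row of $W$ is zero, because $\kappa(\mathbf u_j)\ne\kappa(\mathbf v)$. Each feature of a minimal cover is the only one in that cover to hit some row. Thus an sbAXp has at most $\min\{m,n\}$ features.

Let $\tau^*$ be the minimum of $\sum_i x_i$ over all $x\ge0$ with $\sum_iW[j,i]x_i\ge1$ for every $j$. Then $1\le\tau^*\le\tau$.

**Probes.** We never construct $W$. A *probe* computes one of its entries, in constant time.

Every 0/1 matrix without zero rows arises from a sample. Take domains $\{0,\dots,n\}$, $\mathbf v=\mathbf 0$ and $\mathbf u_j=j\cdot W[j,\cdot]$, and let $\kappa$ predict $c$ only at $\mathbf v$. For such samples, reading a table entry is equivalent to one probe. Hence it suffices to prove lower bounds for probes. If repeated points are allowed, one can take $\mathbf u_j=W[j,\cdot]$ instead.

**From covers to sbAXps.** A *layered cover* is a sequence $(i_1,D_1),\dots,(i_s,D_s)$ such that $\{i_1,\dots,i_s\}$ is a cover, and $D_a$ is the non-empty set of rows hit by $i_a$ but not by $\{i_1,\dots,i_{a-1}\}$. Standard reverse deletion makes it minimal.

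**Lemma 1.** *From a layered cover one can extract an sbAXp, of size $k\le s$, in $\mathcal O(kn)$ time.*

*Proof.* Start with $\mathcal X=\emptyset$. For $a=s,\dots,1$, add $i_a$ to $\mathcal X$ if some row of $D_a$ is not yet hit by $\mathcal X$. The result hits every layer. The row that causes $i_a$ to be added is hit neither by the features added before it nor by $i_1,\dots,i_{a-1}$. So the result is minimal. Each row is compared with at most $k$ features. □

**Example 1.** *In the running example the sbAXps are $\{2,3\}$ and $\{1,3,4\}$. One layered cover is $(1,\{1,2\}),(2,\{3\}),(3,\{4\})$. Reverse deletion keeps feature 3, keeps feature 2, and drops feature 1.*

## 4 Algorithms & Complexity Results

### 4.1 Algorithms

**Finding one sbAXp with randomization.** Algorithm 1 builds a layered cover through a sequence of *trials*. Each trial tests a random feature on random uncovered rows, for as long as its credit stays positive. Unpromising features fail after a constant expected number of probes. The work spent on the others is charged to the rows that they cover.

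**Algorithm 1** Finding one sbAXp, with parameter $\delta$

```
 1: R ← {1,…,n};  t ← 0
 2: while R ≠ ∅ do                                 ▷ trial t
 3:     K ← 1 + δ²t/m;  credit ← 0
 4:     draw a feature i uniformly from F
 5:     repeat
 6:         with probability 1/|R| do              ▷ scan
 7:             D ← { j ∈ R : W[j,i] = 1 }
 8:             if K·|D| ≥ (1−δ)·|R| then          ▷ select i
 9:                 append (i,D) to the layered cover;  R ← R \ D
10:             leave the repeat loop
11:         draw a row j uniformly from R
12:         credit ← credit + K·W[j,i] − 1
13:     until credit ≤ 0
14:     t ← t + 1
15: return the sbAXp extracted by Lemma 1
```

**Proposition 1.** *Let $0<\varepsilon\le1$ and $\delta=1/\lceil5/\varepsilon\rceil$. Algorithm 1 halts with probability 1, and its output is always an sbAXp. Lines 1–14 take expected time $\mathcal O(\tau^*(m/\varepsilon^3+n))$ and build a cover of expected size at most*
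$$(1+\varepsilon)\,\tau^*\bigl(1+\ln(n/\tau^*)\bigr).$$
*The expected size $\mathbb E[k]$ of the output obeys the same bound. The total expected time is $\mathcal O(\tau^*m/\varepsilon^3+\mathbb E[k]\,n)$.*

The proof uses two classical facts about random walks [Feller, 1971, Ch. XII], which we derive in the form needed.

**Lemma 2.** *Let $K\ge1$ and $S_0=0$. Let $S_\ell$ be a sum of $\ell$ independent steps, each equal to $K-1$ with probability $\rho$ and to $-1$ otherwise. Let $H$ be the first $\ell\ge1$ with $S_\ell\le0$. Then:*

*(a) if $\rho K\le1-\delta$, then $\mathbb E[H]\le1/\delta$;*

*(b) $\Pr[H=\infty]\ge\rho-1/K$.*

*Proof.* (a) Put $H'=\min\{H,\ell\}$. By Wald's identity,
$$-1\le\mathbb E[S_{H'}]=(\rho K-1)\,\mathbb E[H']\le-\delta\,\mathbb E[H'].$$
Now let $\ell\to\infty$.

(b) The maximum $M_\ell=\max\{S_0,\dots,S_\ell\}$ grows by at most $K$ per step. It grows at step $a$ only if $S_a>S_b$ for all $b<a$. Reversing the first $a$ steps shows that this event has probability $\Pr[H>a]$. Hence
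$$\ell(\rho K-1)=\mathbb E[S_\ell]\le\mathbb E[M_\ell]\le K\sum_{a=1}^{\ell}\Pr[H>a].$$
Divide by $K\ell$ and let $\ell\to\infty$. □

*Proof of Proposition 1.* Correctness follows from Lemma 1. Each trial ends with probability 1, by line 6. Let $K_t$ be the value of $K$ in trial $t$. Within a trial, let $\rho_i$ be the fraction of $R$ hit by feature $i$.

*Number of trials.* If feature $i$ is drawn, then it is selected with probability at least $\rho_i-1/K_t$. This is trivial when $\rho_iK_t\le1$. Otherwise any scan selects $i$. The coins of line 6 are independent of the credit walk, so a scan occurs almost surely if that walk stays positive forever. Lemma 2(b) gives the claim.

Let $x$ attain $\tau^*$, and call $x_i$ the weight of feature $i$. Averaging the constraints over $R$ gives $\sum_ix_i\rho_i\ge1$. Conditioned on the past, the expected weight selected in trial $t$ is therefore at least
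$$\frac1m\sum_ix_i\Bigl(\rho_i-\frac1{K_t}\Bigr)\ \ge\ \frac1m\Bigl(1-\frac{\tau^*}{K_t}\Bigr).$$

Call a trial *late* if $K_t\ge(1+\delta)\tau^*$, and let $Z$ be the number of late trials. Each selects expected weight at least $\delta/((1+\delta)m)$. A selected feature hits no remaining row, so it is never selected again. The total selected weight is thus at most $\tau^*$, which gives
$$\mathbb E[Z]\le(1+\delta)\tau^*m/\delta .$$
In particular, the algorithm halts with probability 1.

Let $\hat K$ be the last value of $K$. Trial 0 is not late, so $\hat K\le(1+\delta)\tau^*+\delta^2Z/m$. Hence
$$\mathbb E[\hat K]\le(1+\delta)^2\tau^*. \tag{1}$$
Moreover, the number of trials is at most $\hat Km/\delta^2$.

*Cost of a trial.* Condition on the past and on the feature $i$. Let $L$ be the number of executions of line 6, and let $\Delta_t$ be the number of rows removed. The probability of a scan is
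$$\sum_{\ell\ge1}\Pr[L\ge\ell]/|R|=\mathbb E[L]/|R|.$$
With $R$ stored in an array, a scan costs $\mathcal O(|R|)$. So the trial has expected cost $\mathcal O(\mathbb E[L])$.

If $\rho_iK_t<1-\delta$, then $\mathbb E[L]\le1/\delta$ by Lemma 2(a). Otherwise a scan removes $\rho_i|R|$ rows. In that case $\mathbb E[\Delta_t]=\rho_i\mathbb E[L]$, and so $\mathbb E[L]\le K_t\mathbb E[\Delta_t]/(1-\delta)$.

In both cases the expected cost is $\mathcal O(1/\delta+K_t\mathbb E[\Delta_t])$. We sum over the trials, using $\sum_tK_t\Delta_t\le\hat Kn$ and (1). Lines 1–14 thus take expected time $\mathcal O(\tau^*m/\delta^3+\tau^*n)$. Line 15 adds $\mathcal O(kn)$, and $\tau^*\le k$.

*Size.* Put $\Lambda=\hat K/(1-\delta)$ and $f(y)=\sum_{j=1}^n\min\{1,y/j\}$. A selection made when $N$ rows remain removes $d\ge\max\{1,N/\Lambda\}$ of them, so
$$\sum_{j=N-d+1}^{N}\min\{1,\Lambda/j\}\ \ge\ d\min\{1,\Lambda/N\}\ \ge\ 1.$$
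Hence at most $f(\Lambda)$ features are selected.

As $\delta\le1/5$, we have $(1+\delta)^2/(1-\delta)\le1+5\delta\le1+\varepsilon$. So (1) gives $\mathbb E[\Lambda]\le(1+\varepsilon)\tau^*$. The function $f$ is concave and non-decreasing, with $f(0)=0$. By Jensen's inequality,
$$\mathbb E[f(\Lambda)]\le(1+\varepsilon)f(\tau^*)\le(1+\varepsilon)\int_0^n\min\{1,\tau^*/y\}\,dy=(1+\varepsilon)\tau^*\bigl(1+\ln(n/\tau^*)\bigr).\qquad\square$$

**Finding one sbAXp deterministically.** The deterministic algorithm maintains a cover and keeps shrinking it. It spends more time only after establishing that every explanation inside the current cover is large.

**Proposition 2.** *One sbAXp can be computed deterministically in time $\mathcal O(\min\{mn,\ mn^{1-1/k}+k^2n\})$, where $k$ is the size of the returned sbAXp.*

Call a cover *$r$-large* if it contains no cover with at most $r$ features.

The basic operation is a *sweep* of a list of rows against a list of candidate feature sets. If the current candidate hits the current row, we move to the next row. Otherwise we *discard* the candidate, which is not a cover, and try the next candidate on the same row. The sweep ends when either list runs out.

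For an integer $r\ge1$, put $p=p(r)=2^{\lfloor(\log_2n)/r\rfloor}$, so that $n^{1/r}/2<p\le n^{1/r}$. In the next two lemmas we assume $p\ge64$, and set $g=rp/8\ge8r$. Then
$$\sum_{a=0}^r\binom ga\le\Bigl(\frac{eg}r\Bigr)^r\le\Bigl(\frac p2\Bigr)^r\le\frac n{r+1}. \tag{2}$$

**Lemma 3.** *Given a cover $\mathcal X$ with $|\mathcal X|>g$, in time $\mathcal O(n|\mathcal X|/p)$ one can find a cover $\mathcal X'\subseteq\mathcal X$ that either has size at most $|\mathcal X|/2$ or is certified to be $r$-large.*

*Proof.* Split $\mathcal X$ into $g$ blocks, each of size at most $2|\mathcal X|/g$. The candidates are the unions of at most $r$ blocks, in a fixed order. Generating a candidate and testing it on a row costs $\mathcal O(r|\mathcal X|/g)=\mathcal O(|\mathcal X|/p)$.

First sweep all rows. If the candidates run out, then $\mathcal X$ is $r$-large. Otherwise we have found, for each row, a block that hits it, and we assign the row to that block.

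We now delete blocks, keeping every row assigned to a surviving block that hits it. Rewind the candidate list, and visit each block $V$ once. If $V$ holds more than $8n/g$ rows, mark it *heavy* and move on. Otherwise sweep its rows, resuming the candidate list at its current position. Skip all candidates that use $V$ or a deleted block. Reassign each row that is hit to a block of the candidate that hits it. There are two outcomes:

- If the rows of $V$ run out, delete $V$.
- If the candidates run out, mark $V$ *forced* and rewind the candidate list.

Suppose that $V$ is marked forced. All other blocks swept since the previous rewind were deleted. So every candidate was discarded, uses a deleted block, or uses $V$. Hence every cover made of at most $r$ surviving blocks uses $V$. This remains true after further deletions. If $r+1$ blocks become forced, we therefore stop, since the union of the surviving blocks is $r$-large.

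Otherwise, only heavy and forced blocks survive. A heavy block never loses a row, so there are at most $g/8$ heavy blocks. There are at most $r\le g/8$ forced blocks. Their union is a cover of size at most $(g/4)\cdot2|\mathcal X|/g=|\mathcal X|/2$.

The sweeps advance through at most $n+g\cdot8n/g=9n$ rows. The candidate list is traversed at most $r+2$ times, which takes $\mathcal O(n)$ steps by (2). □

**Lemma 4.** *Given a cover $\mathcal X$ with $|\mathcal X|\le g$, in time $\mathcal O(r^2n)$ one can find inside $\mathcal X$ either an sbAXp or a cover certified to be $r$-large.*

*Proof.* We maintain disjoint sets $A$ and $U$, initially $\emptyset$ and $\mathcal X$. The invariant is that $|A|\le r$, that $A\cup U$ is a cover, and that every cover of size at most $r$ inside $A\cup U$ contains $A$.

Sweep all rows against the candidates $A\cup T$, where $T\subseteq U$ and $|T|\le r-|A|$. List $T=\emptyset$ first, and the other sets by non-decreasing largest element. There are three outcomes:

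- The candidates run out. Then $A\cup U$ is $r$-large.
- The rows run out at $T=\emptyset$. Then $A$ is a cover, and it is minimal by the invariant.
- The rows run out at a set $T$ with largest element $u$. Put $U'=\{i\in U:i<u\}$. Every candidate used lies in $A\cup\{u\}\cup U'$, so this set is a cover. Every candidate inside $A\cup U'$ was discarded. Thus the invariant holds for $(A\cup\{u\},U')$, and we repeat with this pair.

There are at most $r+1$ sweeps. By (2), each has at most $2n$ steps, of cost $\mathcal O(r)$. □

*Proof of Proposition 2.* Let $B(r)=mn/p(r)+r^2n$, which increases with $r$. A *round* with parameter $r$ takes a cover and finds inside it either an sbAXp or an $r$-large cover.

If $p(r)<64$ or $r^2\ge m$, the round scans the columns of the cover in order. This builds a layered cover, and Lemma 1 gives an sbAXp. The cost is $\mathcal O(mn)=\mathcal O(B(r))$. Otherwise, the round applies Lemma 3 while the cover has more than $g$ features, and then Lemma 4. It stops early if an $r$-large cover is found. The costs of Lemma 3 decrease geometrically, so the round again costs $\mathcal O(B(r))$.

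Start with $r_0=0$ and the $0$-large cover $\mathcal F$. Given an $r_t$-large cover, put $b_t=B(r_t+1)$. Find, by counting upwards, the largest integer $r_{t+1}$ with $B(r_{t+1})\le2b_t$, and run a round with that parameter.

We have $r_{t+1}>r_t$, so the process ends. Also $b_{t+1}>2b_t$. If the last round starts from an $r_t$-large cover, the total cost is therefore $\mathcal O(b_t)$.

The output lies inside that cover, so $k\ge r_t+1$. Hence $b_t\le B(k)\le2mn^{1-1/k}+k^2n$. Finally, $r_t^2<m$, since otherwise the previous round would have been the last. Thus $b_t=\mathcal O(mn)$ as well. □

**Summary.** Table 1 places these running times next to the lower bounds proved below.

| Algorithm | Upper bound | Lower bound |
|---|---|---|
| Randomized (expected time) | $\mathcal O(k(m+n))$ | $\Omega(k(m+n))$ |
| Deterministic | $\mathcal O(\min\{mn,\ mn^{1-1/k}+k^2n\})$ | $\Omega(mn^{1-1/k}+kn)$ |

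Table 1: Finding one sbAXp when every sbAXp has at most $k$ features, for $2\le k\le\min\{m/2,n\}$. The deterministic bounds match if $k$ is fixed, if $m\ge k^2n^{1/k}$, or if $k\ge\log_2n$.

### 4.2 Complexity Results

Let $\mathcal U_k$ be the set of $n\times m$ matrices having exactly one sbAXp, of size at most $k$. In the next two propositions, $2\le k\le\min\{m/2,n\}$. An algorithm *succeeds* if it returns any cover with at most $m/2$ features. On $\mathcal U_k$ this is no harder than finding the sbAXp. We assume that no probe is repeated, and write $e_i$ for the row whose only 1 is in column $i$.

**Randomized algorithms.** The first bound uses a standard argument, which hides a single 1 in a row.

**Proposition 3.** *An algorithm that succeeds with probability at least $2/3$ on every matrix of $\mathcal U_k$ makes $\Omega(k(m+n))$ expected probes on some matrix of $\mathcal U_k$.*

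*Proof.* Fix all rows except row $j$, so that every choice of $e_i$ for row $j$ gives a matrix in $\mathcal U_k$. Let $I$ be a set of $h\ge1$ columns. We claim that, if row $j$ is $e_i$ with $i$ uniform in $I$, then it receives at least $h/108$ probes in expectation.

Consider the *null run*, in which probes to row $j$ are answered 0. We abort this run when it attempts more than $h/12$ such probes. Let $E$ be the event, over the algorithm's random choices, that the null run halts without being aborted.

First let $i$ be uniform in $\mathcal F$, and condition on $E$. The real run differs from the null run with probability at most $1/12$. The output of the null run is successful with probability at most $1/2$, as it must contain $i$ and have at most $m/2$ features. So the algorithm fails with conditional probability at least $5/12$. It follows that $\Pr[E]\le4/5$.

Now let $i$ be uniform in $I$. The real run halts with at most $h/12$ probes to row $j$ only if $E$ holds or the null run probes $W[j,i]$. This has probability at most $4/5+1/12<8/9$, which proves the claim.

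We apply the claim row by row to two distributions.

- Rows $1,\dots,k$ are independent and uniform in $\{e_1,\dots,e_m\}$, and the other rows consist of ones. This gives at least $km/108$ expected probes.
- All rows are independent and uniform in $\{e_1,\dots,e_{k-1}\}$. This gives at least $(k-1)n/108$ expected probes.

In both cases, replacing one random row by any $e_i$ keeps the matrix in $\mathcal U_k$, as the claim requires. □

**Deterministic algorithms.** The exponent in Proposition 2 cannot be improved.

**Proposition 4.** *A deterministic algorithm that succeeds on every matrix of $\mathcal U_k$ makes $\Omega(mn^{1-1/k}+kn)$ probes on some matrix of $\mathcal U_k$.*

*Proof.* Proposition 3 gives the term $kn$, and it gives $\Omega(mn)$ if $n<2k$. So assume $n\ge2k$, and put $z=mn^{-1/k}/4$. An adversary answers 0 to the first $\lfloor z\rfloor$ probes in each row, and 1 to later ones. A row is *light* while it has received at most $z$ probes.

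Suppose that rows $j_1,\dots,j_k$ are light, and let $|\mathcal X|\le m/2$. We construct a matrix in $\mathcal U_k$ that agrees with the answers and for which $\mathcal X$ is not a cover.

For each $a$, choose $i_a$ independently and uniformly among the columns that are outside $\mathcal X$ and unprobed in row $j_a$. There are at least $m/2-z\ge m/4$ choices. In any other row, the probability that all of $i_1,\dots,i_k$ were answered 0 is at most $(4z/m)^k=1/n$. There are fewer than $n$ other rows, so some choice avoids all these events.

Set row $j_a$ to $e_{i_a}$ for each $a$, and fill all unprobed entries of the other rows with ones. Then $\{i_1,\dots,i_k\}$ is a cover and is contained in every cover. So the matrix is in $\mathcal U_k$, and $\mathcal X$ misses row $j_1$.

Consequently, the algorithm cannot stop while $k$ light rows remain. When exactly $k$ remain, the answers still agree with a matrix of $\mathcal U_k$. By then, more than $(n-k)z\ge mn^{1-1/k}/8$ probes have been made. □

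**The cost of minimality.** If $\tau\le2$, Proposition 1 finds a cover of expected size $\mathcal O(\log n)$ in expected time $\mathcal O(m+n)$. A *minimal* cover is strictly harder to find.

**Proposition 5.** *No randomized algorithm that is always correct, on all matrices without zero rows, finds an sbAXp with $\mathcal O(m+n)$ expected probes on all matrices with $\tau\le2$.*

*Proof.* Suppose that $C(m+n)$ expected probes suffice, for an integer $C$. We build a matrix whose sbAXps are all costly to verify, and then hide a cover of size two in it. Let $d$ be large in terms of $C$. Let $N$ be a multiple of 4 that tends to infinity with $d$ fixed.

*Patterns and guards.* A *pattern* is a subset $\pi$ of $[d]=\{1,\dots,d\}$, with complement $\bar\pi$. A family of patterns is a *cluster* if its union is $[d]$, and some $Y\subseteq[d]$ with $|Y|\ge d/2$ satisfies $|\pi\cap Y|\le d^{2/3}$ for all its members $\pi$. For example, the singletons form a cluster. A *guard* is a family of patterns that shares a member with every cluster. A pattern $\pi$ is *critical* for a guard $G$ if $\pi,\bar\pi\notin G$.

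We claim that at most a fraction $\eta=4d\exp(-d^{1/3}/4)$ of all patterns is critical for a given guard $G$. We use the following concentration inequality [Talagrand, 1995]. If a subset of $\{0,1\}^d$ has density $\beta>0$, then the fraction of points at Hamming distance at least $\lambda$ from it is at most $\exp(-\lambda^2/(4d))/\beta$.

Suppose that the critical patterns have density above $\eta$. They are closed under complement. So, for each $y\in[d]$, the set $P_y$ of critical patterns containing $y$ has density above $\eta/2$. By the inequality and a union bound, more than half of all patterns are within distance $d^{2/3}$ of every $P_y$. One of them, say $\sigma$, has size at most $d/2$. Choosing from each $P_y$ a pattern nearest to $\sigma$ gives a cluster, with $Y=\bar\sigma$. This cluster is disjoint from $G$, a contradiction.

*The matrices.* The matrix $W$ has one *fixed* column for each pattern, and $N$ *random* columns with independent uniform patterns. It has one row for each guard $G$, with ones in the columns whose pattern is in $G$. It also has $N$ *typed* rows, with independent uniform types $y\in[d]$. A row of type $y$ has ones in the columns whose pattern contains $y$. The fixed columns ensure that no row is zero. For large $N$ we have $m+n\le3N$.

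Pick one of the random columns uniformly, say column $a$ with pattern $\pi$. Obtain $W'$ from $W$ by setting column $a$ to 1 in each guard row for which $\pi$ is critical. In $W'$, column $a$ and the fixed column of $\bar\pi$ form a cover. Put $Q=6CN$. By Markov's inequality, the algorithm halts on $W'$ within $Q$ probes with probability at least $1/2$.

We now study the run on $W$. Once its random choices are fixed, the algorithm is a binary decision tree. Truncated at depth $Q$, this tree has at most $2^Q$ paths.

*The run on $W$ rarely halts within $Q$ probes.* Let $\mathcal X$ be an sbAXp of $W$. Its patterns include a cluster, since otherwise the remaining patterns would form a guard that $\mathcal X$ misses. At most $d$ members of this cluster already form a cluster, and one column for each of them gives a cover. By minimality, $|\mathcal X|\le d$ and the patterns of $\mathcal X$ form a cluster. Fix a corresponding set $Y$.

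Before returning $\mathcal X$, the algorithm must have probed, in every typed row, a 1 in a column of $\mathcal X$. Otherwise we could set that row to 0 on $\mathcal X$ without changing the run. The row would remain non-zero, since it had at least $2^{d-1}>d$ ones, and the answer would be wrong.

Fix the random choices and the patterns. A halting path then determines $\mathcal X$ and $Y$. For each typed row, it also determines a pattern of $\mathcal X$ containing that row's type. If the type lies in $Y$, the path confines it to at most $d^{2/3}$ values.

With probability $1-o(1)$, every type occurs at least $N/(2d)$ times. In that case, whatever $Y$ is, at least $N/4$ rows have their type in $Y$. A union bound over paths and over sets of $N/4$ typed rows bounds the halting probability by
$$o(1)+2^Q\,2^N\,d^{-N/12}.$$
This is $o(1)$ when $d$ is large enough.

*The run on $W$ rarely finds many critical entries.* Call a probe *critical* if it is in a guard row and a random column, and the column's pattern is critical for that guard. Fix a path, and $N/4$ of its probes in distinct random columns. The patterns are independent, so these probes are all critical with probability at most $\eta^{N/4}$. There are at most $2^Q\cdot2^Q$ such choices. Hence the first $Q$ probes include critical ones in $N/4$ distinct columns with probability at most $4^Q\eta^{N/4}$. This too is $o(1)$ when $d$ is large enough.

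The runs on $W$ and $W'$ agree until a critical probe is made in column $a$. Moreover, $a$ is independent of the run on $W$. So the run on $W'$ halts within $Q$ probes with probability at most $1/4+o(1)$, a contradiction. □

## 5 Related Work

Sample-based explanations originate with Cooper and Amgoud [2023]. The matrix $W$ and the $\mathcal O(mn)$ algorithm are due to Marques-Silva *et al.* [2025], who also prove that finding a smallest sbAXp is NP-hard. Rudin and Shaposhnik [2023] use set covering to find small explanations, and Lefebre-Lobaina *et al.* [2026] give a heuristic for small sbAXps.

The closest algorithmic work is on set cover in sublinear time. Indyk *et al.* [2018] study it with access to adjacency lists, which a raw sample does not provide. In that model they show that verifying a cover of size $k\le n/2$ needs $\Omega(kn)$ queries. Proposition 3 is a bound of the same kind, included to establish tightness on $\mathcal U_k$. Mahabadi *et al.* [2024] use matrix probes to estimate $n-\tau$.

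Conway *et al.* [2025] and Khanna *et al.* [2025] simulate the greedy algorithm by sampling. The latter obtain an $\mathcal O(\log n)$-approximation from matrix probes in time $\tau(m+n)\cdot\mathrm{polylog}(mn)$. Proposition 1 follows the same plan of selecting features that hit many remaining rows. It removes the polylogarithmic factor from the search for a cover. It also brings the expected ratio within $1+\varepsilon$ of the greedy bound $1+\ln n$ [Johnson, 1974; Lovász, 1975]. A ratio of $(1-\varepsilon)\ln n$ is NP-hard to achieve [Dinur and Steurer, 2014].

Several ingredients are classical. The credit is a sequential test in the sense of Wald [1947], and similar walks are used to find a biased coin [Chandrasekaran and Karp, 2014]. The sweep extends the elimination argument for finding a universal sink in a digraph. Lemma 4 fixes one feature per pass, as insertion-based minimization does [de Siqueira and Puget, 1988]. We know of no earlier counterparts of Propositions 2, 4 and 5.

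## 6 Conclusions & Research Directions

Given random access to a sample, the cost of one sbAXp depends on the size of the explanation. When all sbAXps have at most $k$ features, with $2\le k\le\min\{m/2,n\}$, the randomized complexity is $\Theta(k(m+n))$. For fixed $k$, the deterministic complexity is $\Theta(mn^{1-1/k}+n)$.

Two gaps remain. For growing $k$, the second term of the deterministic bound lies between $kn$ and $k^2n$. For $\tau\le2$ and $m=n$, the expected cost of an always-correct algorithm cannot be $\mathcal O(n)$, while Proposition 1 achieves $\mathcal O(n\log n)$. The results here are theoretical, and an experimental evaluation is left for future work.
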